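# WASSERSTEIN DISTRIBUTIONALLY ROBUST OPTIMIZATION WITH STRONGLY CONVEX COSTS: A BOUNDED DATA DENSITY REPLACES CONCAVITY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The standard analysis of Wasserstein distributionally robust optimization (DRO) gives a smooth objective only at small levels of robustness, where the adversary's problem is strongly concave. We show that concavity is unnecessary when the transport cost is strongly convex and the data have a bounded density on a convex body in $\mathbb R^m$. For every positive Lagrange multiplier, the robust risk is then a smooth function of the loss, with an explicit constant that is attained on the cube.

Given global best-response oracles and a multiplier bounded away from zero, this yields fast algorithms. For smooth convex losses the error after $T$ rounds is $O(1/T^2)$. For non-convex losses that are Lipschitz in the data, alternating attacks with ordinary training has error $O(1/T)$, with no sampling step. For uniform data and quadratic cost the error is of order $m/T$, which is worst-case optimal among mixtures of $T\ge m^3$ models. For the cost $\|x-x'\|_2^p$ with a fixed multiplier, we determine the optimal exponent of $T$ for every $1\le p<\infty$. For bounded Lipschitz parametric losses, $\sqrt n$ rounds on $n$ samples give excess risk $\tilde O(1/\sqrt n)$.

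## 1 INTRODUCTION

Wasserstein DRO looks for a model that performs well on every distribution obtained from the data distribution $P$ by a limited amount of transport. When the loss is not convex, one allows a distribution $\pi$ over models and solves

$$\min_{\pi\in\Delta}\ \mathcal R_\star(\pi),\qquad \mathcal R_\star(\pi):=\sup_{Q:\,W(Q,P)\le\epsilon}R_Q(\pi). \tag{1}$$

Sinha et al. (2018) showed that the Lagrangian relaxation of the robust risk is smooth when the multiplier exceeds the curvature of the loss in the data. This confines their theory to small levels of robustness. Beyond that threshold, the worst-case perturbation of a point can jump when the model changes slightly.

To reach arbitrary levels, Anonymous (n.d.) treats (1) as a game between a distribution, a model and a multiplier. That analysis needs no density, but it converges at rate $T^{-1/2}$. For non-convex losses it also requires samples from a Gibbs distribution over models, and the paper closes by asking for a replacement of this step. Related work studies mixed equilibria against adversarial examples (Meunier et al., 2021), oracle-based DRO (Chen et al., 2026) and non-concave attacks (Abdollahpoorrostam et al., 2026).

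We show that the jumps of individual points average out when $P$ has a bounded density. Our contributions are the following.

- For strongly convex costs, the robust risk is smooth at every positive multiplier, and the worst-case distribution is a Lipschitz function of the loss. No concavity or curvature bound on the loss is needed (Theorem 1).
- With global best responses and a multiplier bounded away from zero, the game is solved at rate $1/T^2$ for smooth convex losses and $1/T$ for non-convex Lipschitz losses. In the second case the model player only runs ordinary training (Theorems 2 and 3).
- For bounded Lipschitz parametric losses, the second algorithm attains excess risk $\tilde O(1/\sqrt n)$ in $\sqrt n$ rounds on one training set (Theorem 5).
- The smoothness constant and the non-convex rate are sharp for uniform data (Theorem 6). For the cost $\|x-x'\|_2^p$ with a fixed multiplier and a bounded density, the optimal worst-case rate is $T^{-\gamma(p)}$ (Theorems 4 and 7), where

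$$\gamma(1)=\tfrac12,\qquad \gamma(p)=1\ \ (1<p\le2),\qquad \gamma(p)=\frac{p}{2p-2}\ \ (p>2).$$

Two lines of work are closest to our method. In non-convex online learning, a random linear term is added to stabilize a global optimizer, which gives average regret $T^{-1/2}$ (Agarwal et al., 2019; Suggala & Netrapalli, 2020; Hazan, Theorem 14.2). Here the data supply the randomness, so it introduces no bias.

The second is the stability theory of optimal transport. Kitagawa et al. (2019) prove regularity of the dual functional for a fixed finite target set. Carlier et al. (2024) and Mérigot (2026) prove related stability estimates for the quadratic cost. The idea of integrating the non-negative divergence of a monotone map comes from that literature.

Section 2 gives the setting. Section 3 contains the smoothness theorem, the algorithms and the risk bound. Section 4 contains the lower bounds. The proofs are in the appendix.

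## 2 PROBLEM SETUP

Let $\mathcal Z=\mathcal X\times\mathcal Y$. The set $\mathcal X\subset\mathbb R^m$ is compact and convex with non-empty interior. It has diameter $D$ in a norm $\|\cdot\|$ with dual norm $\|\cdot\|_*$. The label set $\mathcal Y$ is finite, and labels are never moved.

Moving $x$ to $x'$ costs $c(x,x')\ge0$, where $c(x,x)=0$ and both $c$ and $\nabla_xc$ are continuous. We write $W(Q,P)$ for the least expected cost of a label-preserving transport of $P$ to $Q$. For a function $h$ on $\mathcal Z$, $\mathrm{Lip}(h)$ is its largest Lipschitz constant in $x$ over all labels. We set

$$W_1(Q,Q')=\sup\{\mathbb E_Qh-\mathbb E_{Q'}h:\ \mathrm{Lip}(h)\le1\}.$$

The models form a compact metric space $\Omega$, and the loss $l:\Omega\times\mathcal Z\to\mathbb R$ is continuous. For $\pi$ in the set $\Delta$ of distributions on $\Omega$, let $l_\pi=\int l(\omega,\cdot)\,\pi(d\omega)$ and $R_Q(\pi)=\mathbb E_Ql_\pi$. The radius $\epsilon$ is positive.

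**Assumption 1 (cost).** For some $\alpha>0$ and all $x,u,u'\in\mathcal X$,
$$\langle\nabla_xc(x,u')-\nabla_xc(x,u),\,u-u'\rangle\ge\alpha\|u-u'\|^2 .$$

This holds when $c$ is an $\alpha$-strongly convex function of $x'-x$. For example, $\|x-x'\|_2^p$ with $1<p\le2$ has $\alpha=p(p-1)D^{p-2}$.

**Assumption 2 (data).** $P$ has a bounded density.

Fix a function $\rho(x,y)$ that is $C^1$ in $x$ on $\mathcal X$ and is at least this density. Define

$$\Gamma=\sum_{y\in\mathcal Y}\int_{\mathcal X}\big(m\,\rho(x,y)+D\,\|\nabla_x\rho(x,y)\|_*\big)\,dx .$$

If $x$ is uniform given $y$, we can take $\Gamma=m$. If the density is positive and $C^1$, we can let $\rho$ equal it, which gives $\Gamma=m+D\,\mathbb E_P\|\nabla_x\log\rho\|_*$.

## 3 A SMOOTH THREE-PLAYER GAME

We first formulate the game and show that its value is smooth in the loss. We then derive algorithms for convex and non-convex losses, and finally pass from $P$ to a sample.

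### 3.1 GAME FORMULATION

For a continuous function $f$ on $\mathcal Z$ and $\lambda\ge0$, let

$$f^\lambda(x,y)=\max_{x'\in\mathcal X}\{f(x',y)-\lambda c(x,x')\}.$$

A measurable choice of maximizer is a *transportation map*. Strong duality (Blanchet & Murthy, 2019; Zhang et al., 2025) states that

$$\sup_{Q:\,W(Q,P)\le\epsilon}\mathbb E_Qf=\min_{\lambda\ge0}\{\lambda\epsilon+\mathbb E_Pf^\lambda\}. \tag{2}$$

In the game, a $Q$-player maximizes $R_Q(\pi)-\lambda(W(Q,P)-\epsilon)$, while a $\pi$-player and a $\lambda$-player minimize it. We restrict $\lambda$ to $\Lambda=[\lambda_0,B]$ with $\lambda_0>0$ and define

$$\mathcal R(f)=\min_{\lambda\in\Lambda}\{\lambda\epsilon+\mathbb E_Pf^\lambda\},\qquad \mathcal E(\pi)=\mathcal R(l_\pi)-\min_{\pi'\in\Delta}\mathcal R(l_{\pi'}).$$

The choice $\Lambda=\{\lambda\}$ gives the relaxation of Sinha et al. (2018), now with any $\lambda>0$.

To recover (1), suppose $0\le l\le M$ and $B\ge M/\epsilon$. Let $\pi^\star$ solve (1), and let $\lambda^\star$ be an optimal multiplier for it in (2). Then $\lambda^\star\le M/\epsilon$. Since $\mathcal R_\star(\pi)\le\mathcal R(l_\pi)$ and $f^\lambda$ is non-increasing in $\lambda$,

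$$\mathcal R_\star(\pi)-\mathcal R_\star(\pi^\star)\le\mathcal E(\pi)+(\lambda_0-\lambda^\star)_+\,\epsilon . \tag{3}$$

The last term vanishes when $\lambda_0\le\lambda^\star$. By (2), $\lambda^\star>0$ whenever an unlimited budget would strictly increase the worst-case risk of $\pi^\star$.

Let $V(Q,f)=\min_{\lambda\in\Lambda}\{\mathbb E_Qf-\lambda(W(Q,P)-\epsilon)\}$. We call $Q$ a *$\mu_1$-best response* to $f$ if $V(Q,f)\ge\mathcal R(f)-\mu_1$.

**Lemma 1.** *For any $P$, with or without a density, $\mathcal R(f)=\max_QV(Q,f)$. For $0<\mu_1\le B\epsilon$, a $\mu_1$-best response can be computed from at most $2+\lceil\log_2(B\epsilon/\mu_1)\rceil$ transportation maps.*

The next theorem is our main result.

**Theorem 1.** *Under Assumptions 1 and 2, let*
$$S=\frac{\Gamma}{\alpha\lambda_0}.$$
*Every continuous $f$ has a unique exact best response $Q_f$. For every $h$ with $\mathrm{Lip}(h)<\infty$,*

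$$0\le\mathcal R(f+h)-\mathcal R(f)-\mathbb E_{Q_f}h\le\frac S2\,\mathrm{Lip}(h)^2, \tag{4}$$

$$W_1(Q_{f+h},Q_f)\le S\,\mathrm{Lip}(h). \tag{5}$$

*Every $\mu_1$-best response $Q$ to $f$ satisfies $W_1(Q,Q_f)\le\sqrt{2S\mu_1}$.*

The proof bounds the sensitivity of the attack to the loss by the divergence of the transportation map. That divergence may be unbounded, but the map sends $\mathcal X$ into itself, so its average is at most $\Gamma$.

### 3.2 ALGORITHMS

Write $\mathrm{BEST}_{\mu_1}(f)$ for any $\mu_1$-best response to $f$. In this subsection responses are computed for $P$.

#### 3.2.1 CASE OF CONVEX $l$

Let $\Omega\subset\mathbb R^d$ be convex, let $l(\cdot,z)$ be defined on $\mathbb R^d$, and put $F(\omega)=\mathcal R(l(\omega,\cdot))$. The model player uses accelerated gradient steps, with $\Pi_\Omega$ the Euclidean projection.

> **Algorithm 1: Accelerated play**
>
> Input: $\omega_0\in\Omega$ and $\beta>0$. Set $u_1=\omega_0$ and $s_1=1$.
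>
> For $t=1,\dots,T$:
> 1. $Q_t\leftarrow\mathrm{BEST}_0(l(u_t,\cdot))$
> 2. $\omega_t\leftarrow\Pi_\Omega\big(u_t-\beta^{-1}\mathbb E_{Q_t}\nabla_\omega l(u_t,\cdot)\big)$
> 3. $s_{t+1}\leftarrow\frac12\big(1+\sqrt{1+4s_t^2}\big)$ and $u_{t+1}\leftarrow\omega_t+\frac{s_t-1}{s_{t+1}}(\omega_t-\omega_{t-1})$
>
> Return $\omega_T$.

**Theorem 2.** *Under Assumptions 1 and 2, suppose that for all arguments*
$$\|\nabla_\omega l(\omega,x,y)-\nabla_\omega l(\omega',x',y)\|_2\le L_1\|\omega-\omega'\|_2+L_2\|x-x'\|.$$
*Then $F$ has a $\beta$-Lipschitz gradient with $\beta=L_1+SL_2^2$, whether or not $l$ is convex. If $l$ is convex in $\omega$, Algorithm 1 satisfies*
$$\mathcal E(\delta_{\omega_T})\le\frac{2\beta\,\mathrm{diam}(\Omega)^2}{(T+1)^2}.$$

**Remark 1.** Lemma 1 of Sinha et al. (2018) has $1/(\alpha\lambda-L_{xx})$ in place of $S$, where $L_{xx}$ bounds the curvature of $l$ in $x$. Their bound holds at each data point and requires $\alpha\lambda>L_{xx}$. Ours concerns the average over $P$ and holds for every $\lambda>0$.

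#### 3.2.2 CASE OF NON-CONVEX $l$

For general losses, both sides play best responses. The result is weighted fictitious play, which is also the Frank–Wolfe method (Jaggi, 2013).

> **Algorithm 2: Attack and retrain**
>
> Input: $\omega_0\in\Omega$ and tolerances $\mu_1,\mu_2$. Set $\pi_0=\delta_{\omega_0}$.
>
> For $t=1,\dots,T$:
> 1. $Q_t\leftarrow\mathrm{BEST}_{\mu_1}(l_{\pi_{t-1}})$
> 2. Train $\omega_t$ so that $R_{Q_t}(\omega_t)\le\min_\omega R_{Q_t}(\omega)+\mu_2$
> 3. $\pi_t\leftarrow(1-\eta_t)\pi_{t-1}+\eta_t\delta_{\omega_t}$, where $\eta_t=2/(t+1)$
>
> Return $\pi_T$, a mixture of at most $T$ models.

**Theorem 3.** *Under Assumptions 1 and 2, suppose $\mathrm{Lip}(l(\omega,\cdot))\le L$ for all $\omega$. Then Algorithm 2 satisfies*
$$\mathcal E(\pi_T)\le\frac{8SL^2}{T+1}+\mu_2+\mu_1+2L\sqrt{2S\mu_1}.$$

The bound does not depend on the size or parametrization of $\Omega$. Step 2 is ordinary training on a fixed distribution. Any training method can be used there, and its error enters the bound only once.

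**Remark 2.** With exact responses, (3) gives rate $1/T$ for problem (1) whenever $\lambda_0\le\lambda^\star$. Even if $\lambda^\star=0$, taking $\lambda_0=L\sqrt{\Gamma/(\alpha\epsilon T)}$ gives error at most $9L\sqrt{\Gamma\epsilon/(\alpha T)}$.

The costs $\|x-x'\|_2^p$ with $p=1$ or $p>2$ violate Assumption 1. They can be handled by approximation.

**Theorem 4.** *Let the norm be Euclidean, let $c=\|x-x'\|_2^p$ with $1\le p<\infty$, and normalize so that $D\le1$ and $\Lambda=\{1\}$. Suppose Assumption 2 holds, $\mathrm{Lip}(l(\omega,\cdot))\le L$ for all $\omega$, and $T\ge\Gamma$. Run Algorithm 2 with exact responses for the cost $\tilde c$ of Appendix B.3, which equals $c$ when $1<p\le2$. Then its error for the cost $c$ satisfies*
$$\mathcal E(\pi_T)\le C_{p,L}\,(\Gamma/T)^{\gamma(p)} .$$

#### 3.2.3 BEST: THE RESPONSE OF THE $Q$-PLAYER AND THE $\lambda$-PLAYER

For a given $\lambda$, the $Q$-player pushes the data through a transportation map. The $\lambda$-player bisects on $\Lambda$ according to whether this map exceeds the budget. The last two maps are then mixed so that the budget is met exactly. Appendix A.1 gives the details.

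As in Anonymous (n.d.), the transportation map is an oracle for a global maximization. We bound the number of its uses and make no claim about the cost of each use.

### 3.3 RISK BOUNDS

The empirical distribution $P_n$ of $n$ independent samples has no density, so Theorem 1 does not apply to it. It nevertheless inherits enough smoothness along the mixtures that Algorithm 2 can visit.

**Theorem 5.** *Assume the hypotheses of Theorem 3. Suppose also that $0\le l\le M$, that $\Omega$ lies in a Euclidean ball of radius $B_\Omega$ in $\mathbb R^d$, and that $l$ is $K$-Lipschitz in $\omega$. Put*
$$\bar M=M+B(\epsilon+\max c),\qquad H=d\log\big(n(2+KB_\Omega/\bar M)\big)+\log(1/\delta).$$
*Run Algorithm 2 for $T\le n$ rounds with $P_n$ in place of $P$. With probability at least $1-\delta$, its error under $P$ satisfies*
$$\mathcal E(\pi_T)\le C\Big(\frac{SL^2}{T}+\frac{\bar MTH}{n}+\bar M\sqrt{\frac Hn}+T\mu_1+\mu_2\Big),$$
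*where $C$ is an absolute constant.*

Taking $T=\lceil\sqrt n\,\rceil$, $\mu_1=O(1/n)$ and $\mu_2=O(1/\sqrt n)$ gives error $\tilde O(1/\sqrt n)$. By (3), this bounds the excess risk in (1) when $\lambda_0\le\lambda^\star$ and $B\ge M/\epsilon$.

For comparison, Anonymous (n.d.) uses order $n^2$ rounds. Its generalization bound for mixtures (Lemma C.1 there) contains a term of order $\sqrt{T/n}$, which does not vanish for that many rounds.

## 4 LOWER BOUNDS

An algorithm that trains $T$ models and mixes them returns a distribution with at most $T$ atoms. We call such a distribution *$T$-sparse*. The sparsity bounds below apply to every such algorithm, whatever its computing power. Their model and label sets grow with $T$, which Theorems 3 and 4 allow. All norms in this section are Euclidean.

**Theorem 6.** *Let $x$ be uniform on $\mathcal X=[-1,1]^m$ and independent of $y$. Let $c=\|x-x'\|_2^2$ and $\lambda>0$.*

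*(a) For $\Lambda=\{\lambda\}$, the constant $S=m/(2\lambda)$ in (4) cannot be reduced.*

*(b) Let $L=4\lambda\sqrt m$, $\epsilon=m/3$ and $T\ge m^3$. There is an instance with $L$-Lipschitz losses in which $\lambda$ is an optimal multiplier for (1), and every $T$-sparse $\pi$ satisfies*
$$\mathcal R_\star(\pi)-\mathcal R_\star(\pi^\star)\ge2^{-15}\,\frac{mL^2}{\lambda T}.$$
*The same bound holds for $\mathcal E(\pi)$ whenever $\lambda\in\Lambda$.*

On this instance, Theorem 3 with $\lambda_0=\lambda$ and exact responses gives $4mL^2/(\lambda(T+1))$. The two bounds agree up to an absolute constant.

**Theorem 7.** *Let $\mathcal X=[0,1]$, $c=|x-x'|^p$ with $1\le p<\infty$, and $\Lambda=\{1\}$. For every $T$ there is an instance with uniform data and 2-Lipschitz losses in which every $T$-sparse $\pi$ has $\mathcal E(\pi)\ge\kappa_pT^{-\gamma(p)}$. Here $\kappa_p>0$ depends only on $p$.*

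The losses in Theorem 7 are linear in $x$. Thus arbitrary Lipschitz losses have the same worst-case exponent as linear ones.

Finally, Assumption 2 cannot be dropped. The next result is the analogue of known obstructions for matrix games (Klein & Young, 2015; Daskalakis & Pan, 2014).

**Proposition 1.** *Let $c=\|x-x'\|_2^2$, and let $x=0$ almost surely under $P$.*

*(a) For every $T$ there is an instance with $\mathcal X=[-1,1]$, $\Lambda=\{1\}$ and 3-Lipschitz losses in which every $T$-sparse $\pi$ has $\mathcal E(\pi)\ge1/(48\sqrt T)$.*

*(b) There is an instance on the unit ball of $\mathbb R^m$, with $\Lambda=\{1/4\}$ and 1-Lipschitz losses, on which some run of Algorithm 2 with exact responses has $\mathcal E(\pi_T)=1/4$ for all $T\le e^{m/8}-1$.*

## 5 CONCLUSION

With a strongly convex cost and a bounded data density, the Wasserstein robust risk is smooth at every positive multiplier. For Lipschitz losses and global oracles, the three-player game can then be solved by best responses alone, with a worst-case optimal number of trained models.

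Two questions remain. The constant $\Gamma$ is large for data concentrated near a low-dimensional set, and it would be useful to know which restrictions on the loss remove this dependence. It would also be useful to know how much of Theorem 1 survives when the attack finds only local maxima.

## REFERENCES

A. Abdollahpoorrostam, E. Sharifian, B. Şen, M. Cuturi, and D. Kuhn. Brenier meets adversarial training: Optimal transport geometry for robust learning. arXiv:2609.31363, 2026.

N. Agarwal, A. Gonen, and E. Hazan. Learning in non-convex games with an optimization oracle. *COLT*, 2019.

Anonymous. Wasserstein distributionally robust optimization: A three-player game framework. Manuscript under double-blind review, n.d.

K. Ball. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.

A. Beck and M. Teboulle. A fast iterative shrinkage-thresholding algorithm for linear inverse problems. *SIAM Journal on Imaging Sciences*, 2009.

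J. Blanchet and K. Murthy. Quantifying distributional model risk via optimal transport. *Mathematics of Operations Research*, 2019.

G. Carlier, A. Delalande, and Q. Mérigot. Quantitative stability of the pushforward operation by an optimal transport map. *Foundations of Computational Mathematics*, 2024.

D. Carmon, R. Livni, and A. Yehudayoff. The sample complexity of ERMs in stochastic convex optimization. arXiv:2311.05398, 2023.

G. Chen, S. Fattahi, and S. Shafiee. Oracle-based distributionally robust optimization under optimal transport ambiguity sets. arXiv:2608.03075, 2026.

C. Daskalakis and Q. Pan. A counter-example to Karlin's strong conjecture for fictitious play. *FOCS*, 2014.

E. Hazan. *Introduction to Online Convex Optimization*. arXiv:1909.05207, revised version.

M. Jaggi. Revisiting Frank–Wolfe: Projection-free sparse convex optimization. *ICML*, 2013.

J. Kitagawa, Q. Mérigot, and B. Thibert. Convergence of a Newton algorithm for semi-discrete optimal transport. *Journal of the European Mathematical Society*, 2019.

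P. Klein and N. Young. On the number of iterations for Dantzig–Wolfe optimization and packing-covering approximation algorithms. *SIAM Journal on Computing*, 2015.

Q. Mérigot. Preprint on sharp stability of Brenier maps, 2026. Cited from memory; no proof here relies on it.

L. Meunier, M. Scetbon, R. Pinot, J. Atif, and Y. Chevaleyre. Mixed Nash equilibria in the adversarial examples game. *ICML*, 2021.

A. Sinha, H. Namkoong, and J. Duchi. Certifiable distributional robustness with principled adversarial training. *ICLR*, 2018.

A. S. Suggala and P. Netrapalli. Online non-convex learning: Following the perturbed leader is optimal. *ALT*, 2020.

L. Zhang, J. Yang, and R. Gao. A short and general duality proof for Wasserstein distributionally robust optimization. *Operations Research*, 2025.

## A PROOFS IN SECTION 3.1

### A.1 PROOF OF LEMMA 1

Integrate $f(x',y)-\lambda c(x,x')\le f^\lambda(x,y)$ against any label-preserving coupling. This gives $\mathbb E_Qf-\lambda W(Q,P)\le\mathbb E_Pf^\lambda$, so $V(Q,f)\le\mathcal R(f)$.

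For $\lambda\in\Lambda$, let $Q^\lambda$ be the image of $P$ under a transportation map, and let $C_\lambda$ be the expected cost of that map. Then $W(Q^\lambda,P)\le C_\lambda$ and

$$\mathbb E_{Q^\lambda}f-\lambda(C_\lambda-\epsilon)=\lambda\epsilon+\mathbb E_Pf^\lambda\ge\mathcal R(f). \tag{6}$$

If $C_{\lambda_0}\le\epsilon$, then (6) shows that $Q^{\lambda_0}$ is an exact best response. If $C_B\ge\epsilon$, the same is true of $Q^B$.

Otherwise, bisection finds $a<b$ with $C_a>\epsilon\ge C_b$ and $(b-a)\epsilon\le\mu_1$ within the stated number of maps. Choose $\theta\in[0,1]$ with $\theta(C_a-\epsilon)=(1-\theta)(\epsilon-C_b)$. This common value is at most $\epsilon$. The mixture $Q=\theta Q^a+(1-\theta)Q^b$ has $W(Q,P)\le\epsilon$, so by (6)

$$V(Q,f)\ge\mathbb E_Qf\ge\mathcal R(f)-(b-a)\epsilon\ge\mathcal R(f)-\mu_1 .$$

Hence $\sup_QV(Q,f)=\mathcal R(f)$. The supremum is attained because $V(\cdot,f)$ is upper semicontinuous on the weakly compact set of distributions on $\mathcal Z$. □

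Since $V(Q,f+h)=V(Q,f)+\mathbb E_Qh$, every $\mu_1$-best response $Q$ to $f$ satisfies

$$\mathcal R(f+h)\ge\mathcal R(f)+\mathbb E_Qh-\mu_1\qquad\text{for all continuous }h. \tag{7}$$

### A.2 PROOF OF THEOREM 1

We begin with a fixed multiplier.

**Lemma A.1.** *Under Assumptions 1 and 2, for every $\lambda>0$ the function*
$$t\longmapsto\mathbb E_P(f+th)^\lambda-\frac{\Gamma}{2\alpha\lambda}\,\mathrm{Lip}(h)^2\,t^2$$
*is concave on $\mathbb R$.*

*Proof.* Fix a label and omit it from the notation. Let $\nu$ be the uniform distribution on $\mathcal X$. For $\tau>0$, define

$$u_\tau(x,t)=\tau\log\int_{\mathcal X}\exp\Big(\frac{f(\xi)+th(\xi)-\lambda c(x,\xi)}{\tau}\Big)\,\nu(d\xi).$$

Let $\xi,\xi'$ be independent draws from the distribution whose $\nu$-density is proportional to the integrand. Let $b(x,t)=\mathbb E\,\xi$, which lies in $\mathcal X$ by convexity. Differentiating in $t$ gives

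$$\partial_t^2u_\tau=\frac{\mathrm{Var}\,h(\xi)}{\tau}=\frac{\mathbb E(h(\xi)-h(\xi'))^2}{2\tau}\le\frac{\mathrm{Lip}(h)^2}{2\tau}\,\mathbb E\|\xi-\xi'\|^2 .$$

Differentiating in $x$ gives $\partial_{x_i}b_i=-\frac\lambda\tau\,\mathrm{Cov}\big(\xi_i,\partial_{x_i}c(x,\xi)\big)$. Summing over $i$ and using Assumption 1,

$$\mathrm{div}_x\,b=\frac{\lambda}{2\tau}\,\mathbb E\big\langle\xi-\xi',\,\nabla_xc(x,\xi')-\nabla_xc(x,\xi)\big\rangle\ge\frac{\alpha\lambda}{2\tau}\,\mathbb E\|\xi-\xi'\|^2 .$$

Therefore

$$0\le\partial_t^2u_\tau\le\frac{\mathrm{Lip}(h)^2}{\alpha\lambda}\,\mathrm{div}_x\,b . \tag{8}$$

Let $\mathbf n$ be the outer normal of $\mathcal X$. The divergence theorem applied to $\rho\cdot(b-x)$ gives

$$\int_{\mathcal X}\rho\,\mathrm{div}_x\,b=m\int_{\mathcal X}\rho-\int_{\mathcal X}\langle\nabla\rho,\,b-x\rangle+\int_{\partial\mathcal X}\rho\,\langle b-x,\,\mathbf n\rangle .$$

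The boundary term is non-positive, because $b\in\mathcal X$ and $\mathcal X$ is convex. Also $\|b-x\|\le D$. Thus the right-hand sides, summed over labels, are at most $\Gamma$.

Since $\partial_t^2u_\tau\ge0$ and $\rho$ dominates the density, (8) yields

$$\partial_t^2\,\mathbb E_Pu_\tau\le\frac{\Gamma\,\mathrm{Lip}(h)^2}{\alpha\lambda}.$$

This is the claimed concavity for $u_\tau$, with a constant independent of $\tau$. The exponent is continuous in $\xi$ and $\nu$ has full support, so $u_\tau\to(f+th)^\lambda$ pointwise and boundedly as $\tau\to0$. Concavity passes to the limit. □

*Proof of Theorem 1.* Fix an exact best response $Q_f$. Put $a=\frac S2\mathrm{Lip}(h)^2$ and

$$\chi(t)=\mathcal R(f+th)-\mathcal R(f)-t\,\mathbb E_{Q_f}h .$$

By (7), $\chi\ge0=\chi(0)$. Every $\lambda\in\Lambda$ is at least $\lambda_0$, and a minimum of concave functions is concave. So Lemma A.1 shows that $\chi(t)-at^2$ is concave. Concavity at the points $-s<0<1$ gives

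$$\chi(-s)-as^2+s(\chi(1)-a)\le0 .$$

Hence $\chi(1)\le a(1+s)$. Letting $s\to0$ proves (4).

Now let $Q$ be a $\mu_1$-best response and let $\mathrm{Lip}(h)\le1$. Applying (7) and (4) to $sh$ gives

$$s\,(\mathbb E_Qh-\mathbb E_{Q_f}h)\le\mu_1+Ss^2/2\qquad\text{for all }s>0 .$$

Optimizing over $s$ gives $W_1(Q,Q_f)\le\sqrt{2S\mu_1}$. The case $\mu_1=0$ proves uniqueness.

Finally, apply (4) at $f+h$ with increment $-h$. This gives

$$V(Q_{f+h},f)=\mathcal R(f+h)-\mathbb E_{Q_{f+h}}h\ge\mathcal R(f)-\tfrac S2\mathrm{Lip}(h)^2 .$$

So $Q_{f+h}$ is a $\frac S2\mathrm{Lip}(h)^2$-best response to $f$, and (5) follows from the previous paragraph. □

## B PROOFS IN SECTION 3.2

### B.1 PROOF OF THEOREM 2

Write $Q_\omega$ for the best response to $l(\omega,\cdot)$, and let $h=l(\omega',\cdot)-l(\omega,\cdot)$. Integrating $\nabla_\omega l$ along the segment from $\omega$ to $\omega'$ gives

$$\mathrm{Lip}(h)\le L_2\|\omega'-\omega\|_2,\qquad \big|h-\langle\nabla_\omega l(\omega,\cdot),\,\omega'-\omega\rangle\big|\le\tfrac{L_1}2\|\omega'-\omega\|_2^2 .$$

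By (4), $F$ is differentiable with $\nabla F(\omega)=\mathbb E_{Q_\omega}\nabla_\omega l(\omega,\cdot)$. By (5),

$$\|\nabla F(\omega')-\nabla F(\omega)\|_2\le L_1\|\omega'-\omega\|_2+L_2W_1(Q_{\omega'},Q_\omega)\le\beta\|\omega'-\omega\|_2 .$$

Suppose $l$ is convex in $\omega$. Then $F$ is a maximum of convex functions by Lemma 1. Jensen's inequality and the monotonicity of $\mathcal R$ give $\min_\Omega F=\min_\Delta\mathcal R(l_\pi)$.

Algorithm 1 is FISTA applied to $F$ on $\Omega$. For a convex function with $\beta$-Lipschitz gradient and constrained minimizer $\omega^*$, its error is at most $2\beta\|\omega_0-\omega^*\|_2^2/(T+1)^2$ (Beck & Teboulle, 2009, Theorem 4.4). □

### B.2 PROOF OF THEOREM 3

Let $\pi^*$ minimize $\mathcal R(l_\pi)$. Write $f_t=l_{\pi_t}$, $e_t=\mathcal E(\pi_t)$ and

$$h_t=f_t-f_{t-1}=\eta_t\big(l(\omega_t,\cdot)-f_{t-1}\big).$$

Then $\mathrm{Lip}(h_t)\le2L\eta_t$. The choice of $\omega_t$ and (7) give

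$$\mathbb E_{Q_t}h_t\le\eta_t\big(\mathbb E_{Q_t}(l_{\pi^*}-f_{t-1})+\mu_2\big)\le\eta_t(-e_{t-1}+\mu_1+\mu_2). \tag{9}$$

By Theorem 1,

$$e_t\le e_{t-1}+\mathbb E_{Q_t}h_t+2L\eta_t\sqrt{2S\mu_1}+2SL^2\eta_t^2\le(1-\eta_t)e_{t-1}+\eta_t\mu+2SL^2\eta_t^2,$$

where $\mu=\mu_1+\mu_2+2L\sqrt{2S\mu_1}$. Multiplying by $t(t+1)$ gives

$$t(t+1)e_t\le(t-1)t\,e_{t-1}+2t\mu+8SL^2 .$$

Sum over $t\le T$ and divide by $T(T+1)$. □

### B.3 PROOF OF THEOREM 4

Suppose $\tilde c$ satisfies Assumption 1 with constant $\tilde\alpha$, and $|\tilde c-c|\le\zeta$. The two robust risks differ by at most $\zeta$, so Theorem 3 gives

$$\mathcal E(\pi_T)\le2\zeta+\frac{8\Gamma L^2}{\tilde\alpha T}. \tag{10}$$

Write $r=\|x-x'\|_2\le1$.

*Case $1<p\le2$.* Take $\tilde c=c$, so $\zeta=0$ and $\tilde\alpha=p(p-1)$.

*Case $p=1$.* Take $\tilde c=r^{1+\theta}$ with $\theta=\sqrt{\Gamma/T}\le1$. Then $0\le r-r^{1+\theta}\le\theta r\log(1/r)\le\theta$. So we can take $\zeta=\tilde\alpha=\theta$.

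*Case $p>2$.* Let $\theta=(\Gamma/T)^{1/(2p-2)}$. Take $\tilde c=\varphi(r)$, where $\varphi(0)=0$ and $\varphi'(r)=pr\max\{r,\theta\}^{p-2}$. Then $0\le\varphi(r)-r^p\le p\theta^p/2=:\zeta$. The function $\varphi(r)-\frac p2\theta^{p-2}r^2$ is convex and non-decreasing, so we can take $\tilde\alpha=p\theta^{p-2}$. Both terms of (10) are then of order $\theta^p$.

In each case (10) gives the claim. □

## C PROOFS IN SECTION 3.3

### C.1 PROOF OF THEOREM 5

We compare second differences under $P_n$ and $P$. They are non-negative, so multiplicative concentration costs $TH/n$ rather than $\sqrt{TH/n}$. The last step uses the Bregman decomposition of Carmon et al. (2023). Below, $\mathbb E_n$ and $\mathcal R_n$ refer to $P_n$, and $C$ denotes absolute constants.

**Step 1: decomposition at the optimum.** By compactness, some $(\pi^*,\lambda^*)$ minimizes $\lambda\epsilon+\mathbb E_Pl_\pi^\lambda$ over $\Delta\times\Lambda$. Put $f_*=l_{\pi^*}$. Let $\sigma$ be a transportation map for $(f_*,\lambda^*)$, and let $c_*(z)$ be the cost of moving $z$ to $\sigma(z)$.

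The maximizer $\sigma(z)$ is unique for $P$-almost every $z$. Indeed, $f_*^{\lambda^*}$ is Lipschitz in $x$, so it is differentiable almost everywhere. At an interior point of differentiability, every maximizer $x'$ satisfies $\nabla_xf_*^{\lambda^*}=-\lambda^*\nabla_xc(x,x')$. By Assumption 1, this determines $x'$.

For $f=l_\pi$ and $\lambda\in\Lambda$, define

$$A_{f,\lambda}=(f-f_*)\circ\sigma+(\lambda-\lambda^*)(\epsilon-c_*),\qquad U_{f,\lambda}=f^\lambda-f\circ\sigma+\lambda c_* .$$

Then $0\le U_{f,\lambda}\le\bar M$, and

$$(\lambda\epsilon+f^\lambda)-(\lambda^*\epsilon+f_*^{\lambda^*})=A_{f,\lambda}+U_{f,\lambda}. \tag{11}$$

By uniqueness of the maximizer and Danskin's theorem, $A_{f,\lambda}$ is almost everywhere the directional derivative of $\lambda\epsilon+f^\lambda$ at $(f_*,\lambda^*)$ towards $(f,\lambda)$. Optimality and dominated convergence give

$$\mathbb E_PA_{f,\lambda}\ge0 . \tag{12}$$

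**Step 2: concentration.** Any tuple $(\omega_0,\dots,\omega_T,\lambda)\in\Omega^{T+1}\times\Lambda$ determines functions $f_t$ and $h_t$ as in B.2. Define

$$G_{t,\lambda}=\eta_t^{-1}\big[(f_{t-1}+h_t)^\lambda+(f_{t-1}-h_t)^\lambda-2f_{t-1}^\lambda\big].$$

The map $f\mapsto f^\lambda(z)$ is convex and 1-Lipschitz in the supremum norm, and $|h_t|\le\eta_tM$. Hence $0\le G_{t,\lambda}\le2M$. Lemma A.1 gives $\mathbb E_PG_{t,\lambda}\le4SL^2\eta_t$.

Discretize each $\omega_t$ to precision $\bar M/(Kn^2)$ and $\lambda$ to precision $B/n^2$. The resulting net has at most $e^{CTH}$ tuples. Since $\eta_t^{-1}\le n$, rounding to the net changes each $G_{t,\lambda}$ and $U_{f_T,\lambda}$ by at most $C\bar M/n$.

For a fixed function $g$ with values in $[0,2\bar M]$, Bernstein's inequality shows that each of

$$\mathbb E_ng\le2\mathbb E_Pg+C\bar Ms/n,\qquad \mathbb E_Pg\le2\mathbb E_ng+C\bar Ms/n$$

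fails with probability at most $e^{-s}$. Put $\zeta_1=C\bar MTH/n$. By a union bound, with probability at least $1-\delta/2$, all tuples and all $t\le T$ satisfy

$$\mathbb E_nG_{t,\lambda}\le8SL^2\eta_t+\zeta_1,\qquad \mathbb E_PU_{f_T,\lambda}\le2\,\mathbb E_nU_{f_T,\lambda}+\zeta_1 . \tag{13}$$

The function $A_{l_\pi,\lambda}$ is affine in $(\pi,\lambda)$. Its deviations are therefore controlled by those of $c_*$ and of the single-model functions $l(\omega,\sigma(\cdot))$. Hoeffding's inequality on the net of $\Omega$ gives, with probability at least $1-\delta/2$,

$$\sup_{\pi,\lambda}\big|(\mathbb E_P-\mathbb E_n)A_{l_\pi,\lambda}\big|\le\zeta_2:=C\bar M\sqrt{H/n}. \tag{14}$$

Assume from now on that (13) and (14) hold. They are uniform, so they apply to the data-dependent iterates.

**Step 3: optimization on the sample.** Let $\hat e_t=\mathcal R_n(f_t)-\mathcal R_n(f_*)$. Use the multiplier attaining $\mathcal R_n(f_{t-1})$ to bound both $\mathcal R_n(f_{t-1}\pm h_t)$. Then (13) gives

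$$\mathcal R_n(f_t)+\mathcal R_n(f_{t-1}-h_t)-2\mathcal R_n(f_{t-1})\le8SL^2\eta_t^2+\eta_t\zeta_1 .$$

Inequalities (7) and (9) need no density, so they hold for $P_n$, with $\hat e_{t-1}$ in (9). In particular, $\mathcal R_n(f_{t-1}-h_t)\ge\mathcal R_n(f_{t-1})-\mathbb E_{Q_t}h_t-\mu_1$. Therefore

$$\hat e_t\le(1-\eta_t)\hat e_{t-1}+2\mu_1+\eta_t(\mu_2+\zeta_1)+8SL^2\eta_t^2 .$$

Summing as in B.2 gives

$$\hat e_T\le\frac{32SL^2}{T+1}+2T\mu_1+\mu_2+\zeta_1 .$$

**Step 4: return to $P$.** Let $\lambda$ attain $\mathcal R_n(f_T)$, and write $A=A_{f_T,\lambda}$ and $U=U_{f_T,\lambda}$. By (11), $\mathcal E(\pi_T)\le\mathbb E_P(A+U)$ and $\mathbb E_n(A+U)\le\hat e_T$. Using (12), (13) and (14),

$$\mathcal E(\pi_T)\le2\,\mathbb E_PA+2\,\mathbb E_nU+\zeta_1\le2\hat e_T+2\zeta_2+\zeta_1 .$$

Substituting the bound on $\hat e_T$ completes the proof. □

## D PROOFS IN SECTION 4

All the sparsity bounds use one construction. Take a distribution $P_X$ and continuous functions $f,h$ on $\mathcal X$. Let $J=2T$, $\Omega=\{1,\dots,J\}$ and $\mathcal Y=\{\pm1\}^J$. Under $P$, let $x\sim P_X$ and let $y$ be uniform and independent of $x$. With $\bar y=J^{-1}\sum_jy_j$, define

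$$l(j,(x,y))=f(x)+\tfrac12(y_j-\bar y)\,h(x).$$

These losses are $(\mathrm{Lip}(f)+\mathrm{Lip}(h))$-Lipschitz, and the uniform mixture has loss $f$. Put

$$\Phi_\lambda(t)=\tfrac12\,\mathbb E_{P_X}\big[(f+th)^\lambda+(f-th)^\lambda\big].$$

**Lemma D.1.** *For every $\lambda\ge0$ and every $\pi$, we have $\mathbb E_Pl_\pi^\lambda\ge\Phi_\lambda(0)$. If $\pi$ is $T$-sparse, then*
$$\mathbb E_Pl_\pi^\lambda\ge\tfrac{11}{12}\,\Phi_\lambda(0)+\tfrac1{12}\,\Phi_\lambda\big(1/(4\sqrt T)\big).$$

*Proof.* We have $l_\pi=f+g(y)h$ with $g=\frac12\sum_j(\pi_j-1/J)y_j$. Labels do not move and $g$ is symmetric, so $\mathbb E_Pl_\pi^\lambda=\mathbb E\,\Phi_\lambda(|g|)$. The function $\Phi_\lambda$ is even and convex, so it is non-decreasing on $[0,\infty)$. This proves the first claim.

If $\pi$ is $T$-sparse, then $\mathbb Eg^2=\frac14(\|\pi\|_2^2-1/J)\ge1/(8T)$. Also $\mathbb Eg^4\le3(\mathbb Eg^2)^2$. By the Paley–Zygmund inequality, $g^2\ge1/(16T)$ with probability at least $1/12$. □

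### D.1 PROOF OF THEOREM 6

Take $f(x)=\lambda\|x\|_2^2$ and $h(x)=\min_i|x_i|\cdot\prod_i\mathrm{sign}(x_i)$. Then $\mathrm{Lip}(f)\le2\lambda\sqrt m$ and $\mathrm{Lip}(h)=1$.

Let $s=\mathrm{sign}(x)$ and $N=\min_i|x_i|$. Obtain $s'$ from $s$ by flipping a coordinate that attains $N$. Then

$$f(s)=f(s')=\lambda m,\qquad h(s')=-h(s)\in\{\pm1\},\qquad \|s'-x\|_2^2=\|s-x\|_2^2+4N .$$

Also $\mathbb E\|s-x\|_2^2=m/3$. Restricting the adversary to $s$ and $s'$ gives, for all $\lambda'\ge0$ and $t\ge0$,

$$\lambda'm/3+\Phi_{\lambda'}(t)\ge\lambda m+\mathbb E(t-2\lambda'N)_+ . \tag{15}$$

Equality holds at $\lambda'=\lambda$ and $t=0$. Indeed, $f(x')-\lambda\|x'-x\|_2^2=2\lambda\langle x,x'\rangle-\lambda\|x\|_2^2$ is maximized at $x'=s$. Moreover, for $0<t\le2\lambda'$,

$$\mathbb E(t-2\lambda'N)_+=2\lambda'\int_0^{t/(2\lambda')}\big(1-(1-u)^m\big)\,du . \tag{16}$$

(a) As $t\to0$, (15) and (16) give $\Phi_\lambda(t)-\Phi_\lambda(0)\ge(1-o(1))\,mt^2/(4\lambda)$. Inequality (4) with a constant $S'$ would bound the same difference by $S't^2/2$. Hence $S'\ge m/(2\lambda)$.

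(b) Apply the construction to $f$ and $\frac L2h$, so the losses are $L$-Lipschitz. By Lemma D.1 and (15), every pair $(\pi,\lambda')$ has value $\lambda'\epsilon+\mathbb E_Pl_\pi^{\lambda'}\ge\lambda m$. The uniform mixture with $\lambda'=\lambda$ attains this value. So the optimum is $\lambda m$, and $\lambda$ is an optimal multiplier.

Let $\pi$ be $T$-sparse and put $t=L/(8\sqrt T)$. Since $T\ge m^3$, we have $t/(6\lambda)\le1/m$. For $u\le1/m$ we have $1-(1-u)^m\ge mu/2$. Thus for $\lambda'\le3\lambda$, Lemma D.1, (15) and (16) give

$$\lambda'\epsilon+\mathbb E_Pl_\pi^{\lambda'}-\lambda m\ge\frac1{12}\,\mathbb E(t-6\lambda N)_+\ge\frac1{12}\cdot\frac{mt^2}{24\lambda}\ge2^{-15}\frac{mL^2}{\lambda T}.$$

For $\lambda'>3\lambda$, leaving every point in place gives value at least $\lambda'm/3+\mathbb E_Pf\ge\lambda m+\lambda m/3$. The excess $\lambda m/3$ is larger than $2^{-15}mL^2/(\lambda T)=2^{-11}\lambda m^2/T$.

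Minimizing over $\lambda'\ge0$ and using (2) proves the bound for (1). Minimizing over $\lambda'\in\Lambda$ proves it for $\mathcal E$. □

### D.2 PROOF OF THEOREM 7

Use the construction with $P_X$ uniform and $h(x)=x$. By Lemma D.1, it suffices to show that $\Phi_1(t)-\Phi_1(0)$ is at least a positive multiple of $t^{2\gamma(p)}$ for $0<t\le1/4$.

*Case $p=1$.* Take $f(x)=x$. For the loss $(1+t)x$, every point moves to $1$, and the expected penalized value is $\frac12+t$. For the losses $x$ and $(1-t)x$, staying in place is optimal, and the values are $\frac12$ and $\frac12(1-t)$. Hence $\Phi_1(t)-\Phi_1(0)=t/4$.

*Case $1<p\le2$.* Take $f(x)=x$. For the loss $sx$ with $s>0$, the unconstrained optimal move is $(s/p)^{1/(p-1)}$, which is at most $1/2$ at $s=1$. So for $x\le1/4$ and $s$ near $1$, the penalized value is

$$sx+(p-1)(s/p)^{p/(p-1)} .$$

Its second derivative at $s=1$ is positive. The other points contribute non-negative second differences, by convexity in $s$. This gives a lower bound of order $t^2$ for small $t$. Monotonicity of $\Phi_1$ extends it to all $t\le1/4$.

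*Case $p>2$.* Take $f=0$. For the loss $\pm tx$, at least half of the points can move a distance $v=\frac12t^{1/(p-1)}$ in the favourable direction. Each gains $tv-v^p\ge\frac14t^{p/(p-1)}$. Hence $\Phi_1(t)-\Phi_1(0)\ge\frac18t^{p/(p-1)}$. □

### D.3 PROOF OF PROPOSITION 1

(a) Use the construction with $P_X=\delta_0$, $f(x)=x^2$ and $h(x)=x$. Then $\Phi_1(t)=|t|$, and Lemma D.1 gives the claim.

(b) Let $a_1,\dots,a_N$ be a maximal 1-separated subset of the unit sphere. The caps $\{u:\langle u,a_i\rangle\ge1/2\}$ cover the sphere, and each has normalized measure at most $e^{-m/8}$ (Ball, 1997, Lemma 2.2). Hence $N\ge e^{m/8}$. Use a single label, and define

$$l(j,x)=\sum_{i=j}^N\big(\tfrac12-\|x-a_i\|_2\big)_+,\qquad j=1,\dots,N+1 .$$

The summands are positive on disjoint sets, so each loss is 1-Lipschitz. Also $l(j,x)\le(\|x\|_2-\frac12)_+\le\frac12\|x\|_2^2$.

Suppose $\pi$ is supported on $\{1,\dots,t\}$ with $t\le N$. Then $l_\pi(x)-\frac14\|x\|_2^2$ has maximum $1/4$, attained at $a_t$. Model $N+1$ has zero loss and is optimal, so $\mathcal E(\pi)=1/4$.

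Start from $\omega_0=1$. By induction, $Q_t=\delta_{a_t}$ and $\omega_t=t+1$ are exact best responses for all $t\le N$. The mixture $\pi_T$ is then supported on $\{2,\dots,T+1\}$, so its error is $1/4$ whenever $T+1\le N$. □
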